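# Minimax-optimal model-free off-policy control at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does an off-policy learner lose by keeping only value tables, with no model and no replay memory? We show that in finite discounted MDPs the worst-case loss is only logarithmic. Writing several model-free algorithms in one form leads to a new one, Dyadic Q-learning. With $H=1/(1-\gamma)$, it is (1) *model-free*: it reads each transition once and stores $O(\log H)$ Q-tables; (2) *safe*: under any behaviour, it returns a policy and a valid lower bound on that policy's value; and (3) *efficient*: it competes with every policy that the data cover, at the minimax rate up to logarithms, for every accuracy $\varepsilon\in(0,H]$. The model-free guarantees known to us are optimal only for $\varepsilon\le\sqrt H$ with a generative model, and only for $\varepsilon\le 1/H$ under partial coverage. As a corollary, a known MDP with $S$ states and $A$ actions can be solved in time $\tilde O(\mathrm{nnz}(P)+SAH)$, where the previous bound had $H^2$.

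---

Munos et al. (2016) asked for off-policy control that tolerates any behaviour policy and also makes full use of its data. Their Retrace($\lambda$) algorithm balances the variance of an update against the contraction it achieves. Their theorems, like the extensions of Daley et al. (2023), concern expected operators and asymptotic convergence. They leave open how close an incremental learner can come to the best possible use of a finite amount of off-policy experience.

The benchmark is a learner that remembers everything. Planning in the empirical model, with a suitable perturbation or penalty, is minimax optimal at every sample size. This holds with a generative model (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020) and with data that cover only one good policy (Li et al., 2024b).

Whether model-free methods can do as well is a question that goes back to Kearns and Singh (1999). So far they have matched the benchmark only after a *burn-in*. To reach a fixed fraction of the value range, the best model-free bound requires $H$ times more data with a generative model (Jin et al., 2024), and $H^2$ times more under partial coverage (Yan et al., 2023). Chen et al. (2026) survey the area.

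We remove the burn-in in both settings with one algorithm. The data may come from a single trajectory, and the behaviour may change over time and depend on the whole history. To our knowledge this is the first model-free algorithm that is minimax optimal over the whole range of accuracies, even with a generative model.

## 1 Notation

Consider an MDP $(\mathcal X,\mathcal A,\gamma,P,r)$ with $S$ states, $A$ actions, discount $\gamma\in(0,1)$ and rewards in $[0,1]$ with mean $r$. Let $H=1/(1-\gamma)$. For $f:\mathcal X\to\mathbb R$ define
$$Pf(x,a)=\sum_yP(y|x,a)f(y),\qquad \mathbb Vf=P(f^2)-(Pf)^2,\qquad \mathcal Lf(x,a)=\gamma Pf(x,a)-f(x).$$
Inequalities between functions are pointwise.

Policies are stationary and may be randomized. Let $d^\pi_x$ be the normalized discounted state-action occupancy of $\pi$ started at $x$. For any function $q$ of state-action pairs, let
$$V^\pi[q](x)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tq(x_t,a_t)\,\Big|\,x_0=x\Big]=H\sum_{y,a}d^\pi_x(y,a)q(y,a).$$
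The sum telescopes for $q=\mathcal Lf$:
$$V^\pi[\mathcal Lf]=-f.\tag{1}$$
We write $V^\pi=V^\pi[r]$ and $V^*=\max_\pi V^\pi$, and call $\pi$ *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters, including $1/\varepsilon$ and $1/\delta$.

**Off-policy data.** The learner reads a stream of transitions $(x_i,a_i,r_i,y_i)$, $i=1,\dots,N$. The *behaviour* chooses $(x_i,a_i)$ by any randomized rule based on the past. Given the past and this pair, $(r_i,y_i)$ is drawn from the MDP. A single trajectory is the case $x_{i+1}=y_i$. A *window* is a set of consecutive transitions.

**Definition 1.** Let $w:\mathcal X\times\mathcal A\to(0,1]$ and $\tau\ge0$. The stream is *$(w,\tau)$-covering* if, for every $n$, each window of length $n$ visits each pair $(x,a)$ at least $n\,w(x,a)-\tau$ times. The *coverage coefficient* of $\pi$ at $x$ is
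$$C^\pi(x)=\sum_{y,a}\frac{d^\pi_x(y,a)}{w(y,a)}\ \ge 1 .$$

A pair with $w\le\tau/N$ need never be visited. Querying a generative model in round-robin order gives $w=1/(SA)$, $\tau=1$ and $C^\pi=SA$.

## 2 Off-Policy Algorithms

We compare model-free algorithms through the update
$$V_t\approx\max_aQ_{t-1}(\cdot,a),\qquad Q_t=Q_s+\gamma\hat P(V_t-V_s),\tag{2}$$
where $\hat P$ averages over fresh transitions. We call the index $s<t$ the *anchor*. A recent anchor gives an increment that is easy to estimate, but $Q_t$ inherits the errors of its whole chain of anchors.

**No anchor: $(Q_s,V_s)=(r,0)$.** This is sampled value iteration. Its incremental form is Q-learning, which is also Retrace($0$) with a greedy target. Q-learning needs on the order of $H^4/\varepsilon^2$ samples per pair to estimate $Q^*$ (Li et al., 2024a), whereas the minimax rate is $H^3/\varepsilon^2$.

**Fixed anchor: $s=0$.** Variance reduction around an occasionally refreshed reference uses $\tilde O(H^3/\varepsilon^2+H^3)$ samples per pair (Sidford et al., 2018; Wainwright, 2019). Yan et al. (2023) combine it with pessimism to handle partial coverage. They need $\tilde O(SC^*(H^3/\varepsilon^2+H^4/\varepsilon))$ transitions plus mixing terms, where $C^*$ is the concentrability of an optimal policy.

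**Previous iterate: $s=t-1$.** A weighted form of this recursion appears in Speedy Q-learning (Azar et al., 2011). Jin et al. (2024) limit how far $V_t$ may move in one step and obtain $\tilde O(H^3/\varepsilon^2+H^2)$ samples per pair with a generative model. Theirs is the closest earlier work, and we borrow their truncation.

**Dyadic Q-learning: $s=t-\ell(t)$.** Here $\ell(t)$ is the largest power of two dividing $t$, and step $t$ reads a number of transitions proportional to $\ell(t)$. Every chain of anchors then has logarithmic length. The indexing is that of Fenwick (1994), and nested references have been used in optimization (Zhou et al., 2018). Our main step is to control the variance of the increments at all scales at once. We will show that:

- each epoch halves the error in a slightly perturbed MDP (Theorem 1);
- the output competes with every policy $\pi$ up to $\tilde O\big(\sqrt{H^3C^\pi/N}+\tau H^2C^\pi/N\big)$ (Theorem 2 and Corollary 1);
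- both terms are necessary, even with unlimited memory (Theorem 3).

| | Anchor | Memory | Optimal range, generative model | Optimal range, partial coverage |
|---|---|---|---|---|
| Model-based | n/a | up to $S^2A$ | $\varepsilon\le H$ | $\varepsilon\le H$ |
| Variance reduction | $0$ | $\tilde O(SA)$ | $\varepsilon\le1$ | $\varepsilon\le1/H$ |
| Truncated recursion | $t-1$ | $\tilde O(SA)$ | $\varepsilon\le\sqrt H$ | not treated |
| Dyadic Q-learning | $t-\ell(t)$ | $\tilde O(SA)$ | $\varepsilon\le H$ | $\varepsilon\le H$ |

*Table 1: Accuracies for which each guarantee is minimax optimal up to logarithms. The last column refers to independent transitions.*

## 3 Analysis of Dyadic Q-learning

The inputs are $N$, $w$, $\tau$, an accuracy $\varepsilon\in(0,H]$ and a confidence level $\delta\in(0,1)$. Section 3.3 shows how to dispense with $\varepsilon$ and how to estimate $w$. Set
$$J=\lceil\log_2(2H)\rceil,\quad T=2^J,\quad K=\Big\lceil\log_2\frac{4H^2}{\varepsilon}\Big\rceil,\quad \eta=\frac{\varepsilon}{160KH},\quad\kappa=80J,$$
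$$M=\Big\lfloor\frac N{7HK^2}\Big\rfloor,\qquad\Lambda=\ln\frac{4SAN}\delta,\qquad u(x,a)=\frac{32\Lambda/\eta+2\tau}{M\,w(x,a)} .$$
We assume $N\ge7HK^2$. Note that $2H\le T\le4H$, $J\le K$ and $\eta\le1/(160J)$.

**Estimates.** Given $D:\mathcal X\to[0,R]$ and a window, suppose that the window visits $(x,a)$ exactly $n$ times. Let $\bar D$ and $\hat v$ be the mean and the unbiased sample variance of $D(y_i)$ over these visits. If $n\ge2$, put
$$\hat P^\pm D(x,a)=\bar D\pm\Big(\sqrt{2\hat v\Lambda/n}+4R\Lambda/n\Big),\quad\text{clipped to }[0,R].$$
Otherwise put $\hat P^-D(x,a)=0$ and $\hat P^+D(x,a)=R$. Three running sums per pair suffice.

We also give every state a fictitious action $\bot$, which stays in place and pays $0$. It needs no data, so we set $\hat P^\pm D(x,\bot)=D(x)$ and $u(x,\bot)=0$. Maxima over actions below include $\bot$.

**Algorithm.**

1. From the first $M$ transitions, compute the lower estimate $\hat r$ as above, with $r_i$ in place of $D(y_i)$ and $R=1$. Put $\hat r(\cdot,\bot)=0$, $U_0=0$ and $W_0=\hat r-\kappa u$.
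2. For each epoch $k=0,\dots,K-1$, put $\alpha=2^{-k}$ and $(V_0,Q_0)=(U_k,W_k)$. For $t=1,\dots,T$, set
$$V_t=\min\Big\{V_{t-1}+\alpha\gamma^{t-1},\ \max\big\{V_{t-1},\ \max_aQ_{t-1}(\cdot,a)\big\}\Big\}.\tag{3}$$
Then, with $\ell=\ell(t)$ and $R=\ell\alpha$, read the next $\ell M$ transitions and set
$$Q_t=Q_{t-\ell}+\gamma\begin{cases}\hat P^+(V_t-V_{t-\ell})&\text{if }t<T,\\ \hat P^-(V_T-V_0)&\text{if }t=T.\end{cases}\tag{4}$$
End the epoch with $U_{k+1}=V_T-H\alpha/4$ and $W_{k+1}=Q_T-\gamma H\alpha/4$.
3. Return the policy $\hat\pi$ that is greedy for $W_K$, with $\bot$ replaced by any real action. Also return
$$\hat V=\max\{U_K-H\rho,\,0\},\qquad\text{where }\rho=\max_x\big(U_K(x)-\max_aW_K(x,a)\big)^+ .$$

By (3), $V_t-V_{t-\ell}$ takes values in $[0,\ell\alpha]$, as the estimates require. Since $\sum_{t\le T}\ell(t)=T(J/2+1)\le6HK$, at most $M(1+6HK^2)\le N$ transitions are read.

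Write $t_j=2^j\lfloor t/2^j\rfloor$. After step $t$, only the tables with indices $t_0,\dots,t_J$ can be needed again. The algorithm therefore stores $O(SAJ)$ numbers. It performs $O(N+SAHK)$ arithmetic operations.

### 3.1 Contraction

One lemma, proved in Appendix A, contains all the probability needed for Theorems 1 and 2.

**Lemma 1.** *Under any behaviour, the following hold with probability at least $1-\delta$.*

*(a) We have $\hat r\le r$, and $\hat P^-D\le PD\le\hat P^+D$ for every increment $D$ in (4).*

*(b) If the stream is $(w,\tau)$-covering, then $\hat r\ge r-\eta-u$, and for every increment in (4),*
$$\hat P^+D-\hat P^-D\le\eta\,\mathbb VD/R+\alpha u .$$

We treat the errors left by completed epochs as a change of reward. Define
$$q_k=W_k-\gamma PU_k .$$
Let $\mathcal T_kf=\max_a(q_k+\gamma Pf)(\cdot,a)$, and let $V_k^*$ be its fixed point. We have $q_0=\hat r-\kappa u$, and epoch $k$ gives
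$$q_k-q_{k+1}=\gamma(P-\hat P^-)(V_T-V_0).\tag{5}$$
Under Lemma 1(a), $q_{k+1}\le q_k\le1-\kappa u$. Also $q_k(\cdot,\bot)=0$, so $0\le V_k^*\le H$.

**Theorem 1.** *Suppose that the stream is $(w,\tau)$-covering and that the conclusions of Lemma 1 hold. Then for $0\le k\le K$,*
$$\mathcal T_kU_k\le U_k+2^{-k}\qquad\text{and}\qquad U_k\le V_k^*\le U_k+2^{-k}H .$$

The proof rests on a version of the total-variance argument of Azar et al. (2013) for the *difference* of two functions. A function with range $R$ can have variance of order $R^2$. The next lemma reduces this to order $R\alpha$, up to an action gap and a term that telescopes.

**Lemma 2.** *Let $G=-q_k-\mathcal LV_k^*\ge0$ be the action gap for the reward $q_k$. Suppose that $\mathcal T_kf\le f+\alpha$, that $\mathcal T_kf'\le f'+\alpha$, and that $D=f-f'$ takes values in $[0,R]$. Then*
$$\frac{\gamma\,\mathbb VD}R\le2G+2\alpha+\mathcal L\Psi,\qquad\text{where }\Psi=\frac{D^2}R+2(V_k^*-f).$$

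*Proof.* Put $g=\alpha-q_k-\mathcal Lf$ and $g'=\alpha-q_k-\mathcal Lf'$. Both are nonnegative by hypothesis, so $D-\gamma PD=g-g'\le g$. Since $0\le D+\gamma PD\le2R$,
$$\gamma\mathbb VD\le\gamma P(D^2)-(\gamma PD)^2=\mathcal L(D^2)+(D+\gamma PD)(D-\gamma PD)\le\mathcal L(D^2)+2Rg .$$
Divide by $R$ and substitute $g=\alpha+G+\mathcal L(V_k^*-f)$. ∎

*Proof (Theorem 1).* The bound $V_k^*\le U_k+2^{-k}H$ follows from the first inequality by iterating $\mathcal T_k$. We prove the other two inequalities by induction. They hold for $k=0$, because $q_0\le1$ and $V_0^*\ge0$. Assume that they hold for $k$, and consider epoch $k$. Put $\theta=1/40$, so that $2\eta J+J/\kappa\le\theta$.

**The iterates satisfy the hypothesis of Lemma 2.** We claim that
$$\mathcal T_kV_t\le V_t+\alpha\gamma^t\qquad(0\le t\le T).\tag{6}$$
This holds for $t=0$. For $t<T$ define $e_t=Q_t-q_k-\gamma PV_t$. Then $e_0=0$, and $e_t\ge0$ by (4) and Lemma 1(a). Thus $\max_aQ_t\ge\mathcal T_kV_t$. If (6) holds at $t$, both arguments of the minimum defining $V_{t+1}$ are at least $\mathcal T_kV_t$. Hence $V_{t+1}\ge\mathcal T_kV_t$. Since also $V_{t+1}\le V_t+\alpha\gamma^t$,
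$$\mathcal T_kV_{t+1}\le\mathcal T_kV_t+\alpha\gamma^{t+1}\le V_{t+1}+\alpha\gamma^{t+1},$$
which proves (6). By (3), $V_t$ is nondecreasing in $t$, and
$$V_t\le V_0+H\alpha\le V_k^*+H\alpha .\tag{7}$$

**A potential for the estimation errors.** For $t<T$ and $0\le j<J$, put
$$D_{j,t}=V_{t_j}-V_{t_{j+1}},\qquad R_j=2^j\alpha,\qquad\Psi_{j,t}=\frac{D_{j,t}^2}{R_j}+2(V_k^*-V_{t_j}).$$
If bit $j$ of $t$ is $0$, then $D_{j,t}=0$. Otherwise $D_{j,t}$ is the increment estimated at step $t_j$. Unrolling (4) and applying Lemma 1 gives
$$e_t\le\sum_{j<J}\Big(\eta\,\frac{\gamma\mathbb VD_{j,t}}{R_j}+\alpha u\Big).$$
Apply Lemma 2 to each term, and use $u\le(1-q_k)/\kappa=(1+G+\mathcal LV_k^*)/\kappa$. Since $\alpha\le1$, we obtain
$$e_t\le\theta(G+\alpha)+\mathcal L\Phi_t,\qquad\text{where }\Phi_t=\eta\sum_{j<J}\Psi_{j,t}+\frac{J\alpha}\kappa V_k^* .\tag{8}$$
The induction hypothesis, (7) and $0\le V_k^*\le H$ give
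$$\Phi_0\le\theta H\alpha,\qquad\Phi_t\ge-\theta H\alpha .\tag{9}$$

The term $\Psi_{j,t}$ can differ from $\Psi_{j,t-1}$ only if $2^j$ divides $t$. It then increases by at most $R_j$, because its first part lies in $[0,R_j]$ and its second part is nonincreasing in $t$. Therefore $\Phi_t\le\Phi_{t-1}+\beta_t$, where $\beta_t=\eta\sum_{j<J:\,2^j\mid t}R_j$. Moreover
$$\sum_{t=1}^{T-1}\beta_t\le\eta\sum_{j<J}\frac T{2^j}\,2^j\alpha=\eta JT\alpha\le\theta H\alpha .\tag{10}$$

**Upper bound on $V_T-V_k^*$.** Let $z_t=\max\{0,\ \max_x(V_t-V_k^*+\Phi_t)(x)\}$. We claim that
$$V_{t+1}-V_k^*+\Phi_t\le z_t+\theta\alpha\qquad(0\le t<T).\tag{11}$$
This is immediate at a state where $V_{t+1}(x)=V_t(x)$. At any other state, (3) gives $V_{t+1}(x)\le Q_t(x,a)$ for some $a$. By (8),
$$\begin{aligned}V_{t+1}(x)-V_k^*(x)&\le\big(-G+\gamma P(V_t-V_k^*)+e_t\big)(x,a)\\&\le-(1-\theta)G(x,a)+\theta\alpha+\gamma P(V_t-V_k^*+\Phi_t)(x,a)-\Phi_t(x).\end{aligned}$$
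Since $G\ge0$, (11) follows.

Consequently $z_{t+1}\le z_t+\theta\alpha+\beta_{t+1}$ for $t+1<T$. Also $z_0\le\theta H\alpha$, by (9) and $V_0\le V_k^*$. Combining these facts with (9), (10) and (11) at $t=T-1$,
$$V_T-V_k^*\le z_{T-1}+\theta\alpha+\theta H\alpha\le(3H+T)\theta\alpha\le7\theta H\alpha .\tag{12}$$

**Lower bound on $V_{k+1}^*$.** Apply Lemmas 1 and 2 to (5), with $f=V_T$, $f'=V_0$ and $R=T\alpha$:
$$q_k-q_{k+1}\le2\eta(G+\alpha)+\eta\mathcal L\Psi+\alpha u .$$
Here $\Psi\ge-2H\alpha$ by (7). For any policy $\pi$, (1) gives $V^\pi[\mathcal L\Psi]=-\Psi$ and $V^\pi[G]=V_k^*-V^\pi[q_k]$. Hence
$$V^\pi[q_k]-V^\pi[q_{k+1}]\le2\eta\big(V_k^*-V^\pi[q_k]\big)+\alpha\big(4\eta H+V^\pi[u]\big).\tag{13}$$
Take $\pi$ optimal for $q_k$. The first term on the right vanishes, and $u\le(1-q_k)/\kappa$ gives $V^\pi[u]\le H/\kappa$. Thus
$$V_k^*-V_{k+1}^*\le(4\eta+1/\kappa)H\alpha\le2\theta H\alpha .$$
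Together with (12) and $9\theta<1/4$, this yields $U_{k+1}=V_T-H\alpha/4\le V_{k+1}^*$.

**The residual is halved.** Using $q_{k+1}\le q_k$, (6) and $\gamma^T\le e^{-2}<1/4$,
$$\mathcal T_{k+1}U_{k+1}\le\mathcal T_kV_T-\frac{\gamma H\alpha}4\le U_{k+1}+\frac\alpha4+\alpha\gamma^T\le U_{k+1}+\frac\alpha2 .$$
This completes the induction. ∎

**Remark 1.** Lemma 1 and Theorem 1 hold for any choice of $\eta\in(0,1/(160J)]$.

### 3.2 Control

We now return to the true reward and state the main result.

**Theorem 2.** *There is an absolute constant $c$ such that, for every MDP and every behaviour, the following hold with probability at least $1-\delta$.*

*(i) Safety: $V^{\hat\pi}\ge\hat V$.*

*(ii) Efficiency: if the stream is $(w,\tau)$-covering, then for every policy $\pi$ and every state $x$,*
$$V^\pi(x)-\hat V(x)\le\varepsilon+cK^4\Big(\frac{\Lambda H^3}\varepsilon+\tau H^2\Big)\frac{C^\pi(x)}N .$$

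*Proof.* We work on the event of Lemma 1.

**Safety.** Let $F=U_K-H\rho$, fix $x$, and let $a$ be the greedy action for $W_K$ at $x$. Since $1+\gamma H=H$,
$$(q_K+\gamma PF)(x,a)=W_K(x,a)-\gamma H\rho\ge F(x).$$
If $a=\bot$, this reads $\gamma F(x)\ge F(x)$, so $F(x)\le0$. Thus wherever $F(x)>0$, we have $a=\hat\pi(x)$. Using $q_K\le r$ and $F\le\hat V$, at such states
$$\hat V(x)\le(r+\gamma P\hat V)(x,\hat\pi(x)).\tag{14}$$
At the other states $\hat V(x)=0$, and (14) holds because $r$ and $\hat V$ are nonnegative. Iterating (14) gives (i).

**Lower bound on $\hat V$.** By Theorem 1,
$$\max_aW_K(\cdot,a)=\mathcal T_KU_K\ge V_K^*-2^{-K}H\ge U_K-2^{-K}H .$$
So $\rho\le2^{-K}H$, and
$$\hat V\ge V_K^*-2^{-K}(H+H^2)\ge V_K^*-\varepsilon/2 .\tag{15}$$

**Lower bound on $V_K^*$.** Fix $\pi$ and $x$. Put $B=V^\pi[u](x)$, $h=H-V^\pi(x)\in[0,H]$ and $h_k=H-V^\pi[q_k](x)\ge0$. Lemma 1(b), and (13) with $V_k^*\le H$, give
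$$h_0\le h+\eta H+(\kappa+1)B,\qquad h_{k+1}\le(1+2\eta)h_k+2^{-k}(4\eta H+B).$$
Since $(1+2\eta)^K\le1+4\eta K\le2$,
$$h_K\le(1+4\eta K)\big(h+9\eta H+(\kappa+3)B\big)\le h+22\eta KH+166KB .$$
Hence $V^\pi(x)-V_K^*(x)\le h_K-h\le\varepsilon/2+166KB$. Finally,
$$B=\frac HM\Big(\frac{32\Lambda}\eta+2\tau\Big)C^\pi(x),\qquad\frac1M\le\frac{14HK^2}N,\qquad\frac1\eta=\frac{160KH}\varepsilon .$$
Combining these with (15) gives (ii). ∎

### 3.3 Sample and time complexity

Each corollary holds with probability at least $1-\delta$, after dividing $\delta$ among the events in its proof.

**Corollary 1 (no target accuracy).** *Given $N,w,\tau,\delta$, a one-pass algorithm with $\tilde O(SA)$ memory guarantees the following. If the stream is $(w,\tau)$-covering, then for all $\pi$ and $x$,*
$$V^\pi(x)-V^{\hat\pi}(x)\le\tilde O\Big(\sqrt{\frac{H^3C^\pi(x)}N}+\frac{\tau H^2C^\pi(x)}N\Big).$$

*Proof.* Run one copy for each $\varepsilon=2^{-i}H$, $0\le i\le\log_2N$, on the same stream. A copy with $N<7HK^2$ returns $\hat V=0$ and any policy. At each state, follow the copy whose $\hat V$ is largest there. The pointwise maximum of the $\hat V$'s satisfies (14) for this policy, so it is a lower bound on its value.

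Let $\varepsilon_*=\sqrt{H^3C^\pi(x)/N}\ge H/N$. If $\varepsilon_*\ge H$, the claim is trivial. Otherwise some copy has $\varepsilon\in[\varepsilon_*,2\varepsilon_*]$. If $N\ge7HK^2$ for this copy, apply Theorem 2. If not, then $\varepsilon_*\ge H/(3K)$ and the claim is again trivial. ∎

**Corollary 2 (generative model).** *For every $\varepsilon\in(0,H]$, an $\varepsilon$-optimal policy can be found with $\tilde O(SAH^3/\varepsilon^2)$ samples and operations, storing $O(SA\log(2H))$ numbers.*

*Proof.* Query in round-robin order and apply Theorem 2 with accuracy $\varepsilon/2$. Note that $H\le H^2/\varepsilon\le H^3/\varepsilon^2$. ∎

Next, suppose that the pairs $(x_i,a_i)$ form a Markov chain, as they do under a fixed behaviour policy. Assume that from any start, the law after $n$ steps is within $2^{-\lfloor n/t_{\rm mix}\rfloor}$ of a distribution $\nu$ in total variation. Independent sampling from $\nu$ has $t_{\rm mix}=1$. For an initial distribution $p_0$ and a deterministic optimal policy $\pi^*$, let $d^*=\mathbb E_{x\sim p_0}d_x^{\pi^*}$ and $C^*=\max d^*/\nu$, with $0/0=0$.

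**Corollary 3 (unknown behaviour, partial coverage).** *For every $\varepsilon\in(0,H]$, a one-pass algorithm that knows $t_{\rm mix}$ but not $\nu$, and stores $O(SA\log(2H))$ numbers, achieves $\mathbb E_{p_0}[V^*-V^{\hat\pi}]\le\varepsilon$ from*
$$\tilde O\Big(SC^*\Big(\frac{H^3}{\varepsilon^2}+\frac{t_{\rm mix}H^2}\varepsilon\Big)\Big)\ \text{transitions.}$$

*Proof.* Appendix B shows that visit counts from the first half of the stream give a $w\ge\nu/8$ for which the second half is $(w,\tilde O(t_{\rm mix}))$-covering. Since $d^*$ is supported on at most $S$ pairs, $\mathbb E_{p_0}C^{\pi^*}\le8SC^*$. Apply Theorem 2 to the second half with accuracy $\varepsilon/2$, and average over $p_0$. ∎

For independent transitions this is $\tilde O(SC^*H^3/\varepsilon^2)$, the minimax rate established with a model-based method by Li et al. (2024b).

**Corollary 4 (planning).** *If the MDP is given explicitly, with $\mathrm{nnz}(P)$ nonzero transition probabilities, an $\varepsilon$-optimal policy can be computed in $\tilde O(\mathrm{nnz}(P)+SAH)$ operations.*

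*Proof.* Replace $r$ by $(1+r)/2\ge1/2$. Simulate a round-robin stream, drawing each next state by binary search in precomputed cumulative sums. Take $\eta=1/(160J)$, as Remark 1 allows. Choose $N=\tilde O(SAH)$ large enough that $\kappa u$, which equals a constant $b$ on real actions, is at most $1/2$.

Use the exact $r$ in step 1 and the exact product $P(V_T-V_0)$ at the end of each epoch. This costs $O(K\,\mathrm{nnz}(P))$ in total and preserves the conclusions of Lemma 1. By (5), $q_K=r-b\ge0$ on real actions. The safety argument applied to the reward $r-b$, followed by (15), gives
$$V^{\hat\pi}-Hb\ge\hat V\ge V_K^*-\varepsilon/2\ge V^*-Hb-\varepsilon/2 .$$
Undoing the rescaling doubles the error. ∎

This improves on both the $\tilde O(\mathrm{nnz}(P)H)$ cost of value iteration and the $\tilde O(\mathrm{nnz}(P)+SAH^2)$ bound of Jin et al. (2024).

Finally, a standard two-point argument (Appendix C) shows that Corollary 1 is tight.

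**Theorem 3.** *Let $\gamma\ge1/2$ and $1\le\tau\le N$, and let $C\ge12$ be an integer. There exist $w$, a fixed $(w,\tau)$-covering sequence of $N$ pairs, and two MDPs with a state $x$ at which $C^\pi(x)\le C$ for all $\pi$, with the following property. Every algorithm, in one of the two MDPs and with probability at least $1/4$, returns $\hat\pi$ with*
$$V^*(x)-V^{\hat\pi}(x)\ge c'\min\Big\{H,\ \sqrt{\frac{H^3C}N}+\frac{\tau H^2C}N\Big\},$$
*where $c'>0$ is an absolute constant.*

## 4 Discussion of the results

### 4.1 Choice of anchors and confidence bounds

**Variance.** Suppose that each pair receives $m$ samples per $M$ transitions. An increment over $\ell$ steps has range $\ell\alpha$ and is estimated from $\ell m$ samples. Its error can therefore be as large as $\alpha\sqrt{\ell/m}$. Keeping this below $\alpha$ for $\ell\approx H$ would require $m\approx H$, which is the $H^2$ burn-in.

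Lemma 2 shows that errors this large cannot persist along a nearly greedy path. Their effective size is about $\alpha/\sqrt m$ at every scale. The potential at scale $\ell$ jumps by at most $\ell\alpha$, and does so only once every $\ell$ steps. All scales thus contribute equally in (10).

**Contraction speed.** The algorithm is optimistic within an epoch and pessimistic between epochs. Optimism preserves (6) despite the truncation, and Lemma 2 needs (6) for every action. Pessimism, as in Sidford et al. (2018) and Rashidinejad et al. (2021), ensures that the retained errors only lower the reward. This gives safety, and it lets the next epoch start with half the residual. The penalty $\kappa u$ pays in advance for optimism at poorly covered pairs.

### 4.2 Other topics of discussion

**Changing behaviour.** The behaviour need not converge or become greedy. Suppose that, whatever the past, the next $L$ transitions contain on average at least $2Lw(x,a)$ visits to each pair. Then the stream is $(w,\tilde O(L))$-covering with high probability (Appendix B). If the supplied $w$ is wrong, part (i) of Theorem 2 still holds.

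**Full coverage.** Lemma 1 uses only windows of length at least $M$. So if $Mw\ge2\tau$ everywhere, $(w,\tau)$ may be replaced by $(w/2,0)$. In the setting of Corollary 3, $\tilde O\big((H^3/\varepsilon^2+t_{\rm mix}H)/\min\nu\big)$ transitions then give an $\varepsilon$-optimal policy for every $\varepsilon\le H$. Li et al. (2022) obtained this bound for estimating $Q^*$ when $\varepsilon\le1$.

**Comparison to Retrace($\lambda$).** Dyadic Q-learning uses neither traces nor behaviour probabilities. Our results are tabular and worst-case, so they do not address the benefits of returns under function approximation. The constants are large and have not been tuned, and we report no experiments.

**Open questions.** (1) Can the burn-in also be removed from model-free regret bounds, where the learner must explore? (2) Can the algorithm adapt to $w$ when visit frequencies drift? (3) Does a constant number of Q-tables suffice?

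**Conclusion.** In finite discounted MDPs, one pass over off-policy data and logarithmically many Q-tables achieve, up to logarithmic factors, the best worst-case guarantee available to any learner at any sample size.

## A Proof of Lemma 1

Consider $n\ge2$ i.i.d. variables in $[0,R]$ with mean $m$ and variance $v$. Let $\bar D$ be their sample mean and $\hat v$ their unbiased sample variance. By Bernstein's inequality and Theorem 10 of Maurer and Pontil (2009), each of the bounds
$$|\bar D-m|\le\sqrt{\frac{2v\Lambda}n}+\frac{R\Lambda}n,\qquad\big|\sqrt{\hat v}-\sqrt v\big|\le R\sqrt{\frac{2\Lambda}{n-1}}\tag{16}$$
fails with probability at most $2e^{-\Lambda}$.

The algorithm's windows are deterministic and disjoint. For each window and each pair, draw in advance an independent i.i.d. list of outcomes. Let successive visits to that pair in that window reveal successive entries. This does not change the law of the stream.

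The function $D$ is determined before its window starts, so it is independent of that window's lists. Apply (16) to every prefix of length at least two and at most the window length. There are at most $SAN$ such prefixes in all. With probability at least $1-4SANe^{-\Lambda}=1-\delta$, (16) therefore holds for every estimate with $n\ge2$, whatever the visit counts.

**Part (a).** The case $n<2$ is trivial. For $n\ge2$, the second bound in (16) and $n-1\ge n/2$ give
$$\Big|\sqrt{2\hat v\Lambda/n}-\sqrt{2v\Lambda/n}\Big|\le3R\Lambda/n .$$
Hence $|\bar D-m|\le\sqrt{2\hat v\Lambda/n}+4R\Lambda/n$. Clipping keeps the mean inside the interval.

**Part (b).** For $n\ge2$, the same display and the AM–GM inequality give
$$\hat P^+D-\hat P^-D\le2\sqrt{\frac{2v\Lambda}n}+\frac{14R\Lambda}n\le\frac{\eta v}R+\frac{16R\Lambda}{\eta n}.$$
Put $\bar n=\ell Mw(x,a)$, so that $\alpha u(x,a)=R(32\Lambda/\eta+2\tau)/\bar n$.

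If $\bar n\ge2\tau+4$, covering gives $n\ge\bar n-\tau\ge\bar n/2\ge2$, and the last term above is at most $\alpha u(x,a)$. Otherwise $\alpha u(x,a)\ge R$, and the claim holds by clipping.

The reward estimate is the case $\ell=\alpha=R=1$, where $v\le1$. ∎

## B Visit counts

Let $Y_1,\dots,Y_n\in[0,1]$ be adapted, with conditional means $p_i$. By convexity, $\mathbb E[e^{sY_i}\mid\text{past}]\le\exp((e^s-1)p_i)$. Markov's inequality with $s=\pm1$ shows that, with probability at least $1-2e^{-\Lambda'}$,
$$\tfrac12\sum_ip_i-\Lambda'\le\sum_iY_i\le2\sum_ip_i+\Lambda'.\tag{17}$$
We take $\Lambda'=\ln(8SAN^2/\delta)$.

**Markov chains (Corollary 3).** Consider $2N$ transitions and put $L=t_{\rm mix}\lceil\log_2(2N)\rceil$. Fix a pair and an arithmetic progression of $n$ indices with difference $L$. Let $Y_i$ indicate a visit at the $i$th index. Every conditional mean after the first is within $1/(2N)$ of $\nu(x,a)$, so $|\sum_ip_i-n\nu(x,a)|\le2$.

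There are at most $4SAN^2$ choices of pair and progression. Thus (17) holds for all of them with probability at least $1-\delta$. Every window is a disjoint union of at most $L$ progressions. With $\sigma=L(\Lambda'+4)$, the number of visits in any window of length $n$ therefore lies in
$$\big[\,n\nu(x,a)/2-\sigma,\ \ 2n\nu(x,a)+\sigma\,\big].$$
Let $n_0$ count the visits among the first $N$ transitions, and set $w=\min\{1,(n_0+\sigma)/(4N)\}$. Then $\nu/8\le w\le\nu/2+\sigma/(2N)$, so the second half is $(w,2\sigma)$-covering. Since $w$ depends only on the first half, Theorem 2 applies conditionally on that half.

**Changing behaviour (Section 4.2).** Take $\lfloor n/L\rfloor$ consecutive stretches of length $L$ in a window of length $n$. Let $Y_i$ be the number of visits in the $i$th stretch divided by $L$, so that $p_i\ge2w(x,a)$. By (17), the window contains at least $nw(x,a)-L(1+\Lambda')$ visits. A union bound over pairs and windows gives covering with $\tau=L(1+\Lambda')$. ∎

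## C Proof of Theorem 3

We give one construction for each term and use whichever gives the larger bound. Both have two actions and four states $s,z,g,b$. The states $g$ and $b$ are absorbing. The reward is $1$ at $g$ and $0$ elsewhere. The two MDPs differ only in that the actions at $z$ are exchanged.

**First term.** Let $x=z$, let $s$ be absorbing, and put $\zeta=\min\{1/2,\sqrt{CH/(18N)}\}$. At $z$, both actions stay in place with probability $\gamma$. The better action moves to $g$ with probability $(1+\zeta)/(2H)$, and the worse one with probability $(1-\zeta)/(2H)$. The remaining probability goes to $b$.

A policy that takes the worse action with probability $p$ loses $p\gamma H\zeta/(1+\gamma)$ at $z$. This is at least $H\zeta/6$ when $p\ge1/2$.

Use a sequence of period $C$ that contains all eight pairs, with the two pairs at $z$ appearing only in the last two positions of each period. It is covering for $w=1/C$, so $C^\pi=C$. It visits $z$ at most $3N/C$ times.

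Each visit to $z$ contributes $\frac\zeta H\ln\frac{1+\zeta}{1-\zeta}\le3\zeta^2/H$ to the Kullback–Leibler divergence between the two laws of the data. The total is at most $1/2$, so Pinsker's inequality bounds the total variation distance by $1/2$. In one of the two MDPs, the algorithm therefore returns a policy with $p\ge1/2$ with probability at least $1/4$.

**Second term.** Let $x=s$ and $\zeta=\min\{1,\tau HC/(2N)\}$. From $s$, both actions lead to $z$ with probability $\zeta$ and to $b$ otherwise. At $z$, one action leads to $g$ and the other to $b$.

Cycle through the six pairs outside $z$. This sequence is covering for $w(z,\cdot)=\tau/N$ and $w=1/6$ elsewhere. Every policy has
$$C^\pi(s)\le6+\frac\zeta H\cdot\frac N\tau\le C .$$
The data have the same law in both MDPs. So in one of them, with probability at least $1/2$, the returned policy takes the worse action at $z$ with probability at least $1/2$. It then loses at least $\gamma^2\zeta H/2\ge\zeta H/8$ at $s$. ∎
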